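# A SHORT PROOF OF THE ITERATION BOUND FOR INTERIOR-POINT ALGORITHMS BASED ON A CLASS OF AET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illés, Rigó and Török introduced a class of algebraic equivalent transformation (AET) functions and stated an $\mathcal O\big((2+\kappa)\sqrt n\log\frac{(n+1)\mu^0}{\epsilon}\big)$ iteration bound for the resulting short-step interior-point algorithms for $P_*(\kappa)$-linear complementarity problems. We give a short, self-contained proof of this bound with their hypotheses and parameters. It rests on writing the new complementarity products as a difference of two squares. The bound applies to every run, but these hypotheses alone allow a run to end by leaving the domain of the AET function, as an example shows. We exclude this under two additional conditions on the constants $c_2$ and $\xi$ of the class; for instance, $c_2\ge 11/10$ and $7c_2^2(1-\xi^2)>1$ suffice. Every function of the class meets these conditions once $c_2$ is chosen large enough.

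**JEL code:** C61

**Keywords.** Interior-point algorithm; $P_*(\kappa)$-linear complementarity problems; algebraic equivalent transformation; iteration bound

## 1. Introduction

The theory of interior-point algorithms (IPAs) for linear complementarity problems (LCPs) with $P_*(\kappa)$-matrices goes back to Kojima et al. [6]. One way to obtain search directions is the AET technique of Darvay [1], in which a function $\varphi$ is applied to the centering equation before it is linearized. Darvay used $\varphi(t)=\sqrt t$. The function $\varphi(t)=t-\sqrt t$ was treated by Darvay et al. for linear programming [3] and for $P_*(\kappa)$-LCPs [2].

Illés, Rigó and Török [4] analysed a whole class of such functions, described by three conditions with constants $c_1,c_2,c_3$. Their main result, [4, Theorem 3.1], comes at the end of a chain of six lemmas. The journal version of this work is [5]; our numbering and our comments on the proof refer to [4] only. Lee and Yun [7] extended the approach to infeasible IPAs. Ma, Végh and Vladu [8] gave a short analysis of one particular modified Newton direction and also improved the dependence on $\kappa$.

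The purpose of this paper is to prove [4, Theorem 3.1] more simply. After a full step, the scaled primal and dual vectors are $\mathbf m+\mathbf u$ and $\mathbf m-\mathbf u$. The midpoint $\mathbf m$ depends only on $\varphi$ and the current products, and the AET conditions bound it from both sides. The matrix enters only through $\mathbf u$. Strict feasibility then follows from the signs of a sum and a product, with no step-length argument. The iteration bound follows by dropping $\mathbf u^2$ from $\mathbf m^2-\mathbf u^2$, which leaves a one-variable estimate. The count needs neither a neighbourhood of the central path nor the constant $c_3$.

We obtain the iteration bound on the full parameter range of [4]. The accompanying claim that the algorithm is always well defined, [4, Lemma 3.5], is false on part of that range. We prove it under two additional conditions. One keeps the first step inside the domain of $\varphi$. The other holds if $c_2\ge11/10$, and also whenever the estimate used in [4] is valid.

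Several ingredients are known. The difference of the scaled directions is a standard tool [1, 9], and for $\varphi(t)=\sqrt t$, where $\mathbf m=\mathbf e$, the difference of squares is Darvay's identity [1]. The bound on $\mathbf u$ comes from [6], see also [2]. An estimate close to our upper bound on $\mathbf m$ is [7, Lemma 4.5]. The first half of the proof of Lemma 3.4 follows [4], and its domain condition appears in [7, Lemma 4.11], where it is attributed to Illés et al. Everything we use is proved below.

Section 2 describes the function class and the algorithm. Section 3 contains the proof. Section 4 gives two examples concerning the additional conditions, and Section 5 concludes.

## 2. Interior-point algorithms based on AET functions

Products, quotients, inequalities and scalar functions of vectors are taken componentwise. The all-one vector is $\mathbf e$, and $\|\cdot\|$ is the Euclidean norm.

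2.1. **The problem.** Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for $\mathbf x,\mathbf s\ge\mathbf 0$ with $\mathbf s=M\mathbf x+\mathbf q$ and $\mathbf{xs}=\mathbf 0$. The set of strictly feasible pairs is
$$\mathcal F^+=\{(\mathbf x,\mathbf s):\ \mathbf s=M\mathbf x+\mathbf q,\ \ \mathbf x,\mathbf s>\mathbf 0\}.$$
Throughout, $\kappa\ge0$ and $M$ is a $P_*(\kappa)$-matrix [6], that is,
$$\mathbf y^TM\mathbf y\ \ge\ -4\kappa\sum_{i=1}^n\max\{y_i(M\mathbf y)_i,\,0\}\qquad\text{for all }\mathbf y\in\mathbb R^n.\tag{2.1}$$

2.2. **The class of AET functions.** Let $0\le\xi<1$, and let $\varphi:(\xi^2,\infty)\to\mathbb R$ be continuously differentiable with $\varphi'>0$. We take this interval as the domain because the conditions of [4] involve $\varphi(t^2)$ for $t>\xi$. Put
$$\sigma(t)=\frac{\varphi(1)-\varphi(t^2)}{2t\,\varphi'(t^2)},\qquad t>\xi .$$
The function $\sigma$ is continuous and has the sign of $1-t$. In the notation of [4], $\sigma=f/2$. After clearing denominators, [4, Definition 2.4] reads as follows.

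**Definition 2.1.** (Illés et al. [4]) The function $\varphi$ belongs to the class, with constants $c_1,c_2,c_3>0$, if for all $t>\xi$:

AET1. $\ |\sigma(t)|\le c_1|1-t^2|$;

AET2. $\ |1-t^2-2t\sigma(t)|\le c_2\,\sigma(t)^2$;

AET3. $\ -c_3\,\sigma(t)^2\le 1-t^2-2t\sigma(t)\le\sigma(t)^2$.

The constants and parameters in [4, Theorem 3.1] are required to satisfy
$$c_2>\frac12,\qquad c_1<\frac{100c_2-4}{41c_2+50},\qquad c_3<16c_2^2-1,\tag{2.2}$$
$$\tau=\frac1{2c_2(2+\kappa)},\qquad \theta=\frac{2}{25c_2(2+\kappa)\sqrt n}=\frac{4\tau}{25\sqrt n}.\tag{2.3}$$
We assume AET1–3, (2.2) and (2.3) from now on. Since $\tau\le1/(4c_2)$, they give
$$c_1<\tfrac52,\qquad \tau<\tfrac12,\qquad (1+c_2)\tau^2<1,\qquad \theta\le\tfrac{4}{25}\tau<\tfrac2{25}.\tag{2.4}$$

2.3. **The algorithm.** We say that $(\mathbf x,\mathbf s,\mu)$, with $\mu>0$, *lies in the domain* if $\mathbf{xs}>\xi^2\mu\,\mathbf e$. For such a triple, let
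$$\mathbf v=\sqrt{\mathbf{xs}/\mu},\qquad \delta(\mathbf v)=\|\sigma(\mathbf v)\|.$$
The search direction is defined by
$$\Delta\mathbf s=M\Delta\mathbf x,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mu\,\frac{\varphi(\mathbf e)-\varphi(\mathbf v^2)}{\varphi'(\mathbf v^2)}=2\mu\,\mathbf v\,\sigma(\mathbf v).\tag{2.5}$$

> **Algorithm 2.1** (Illés et al. [4])
>
> *Input:* $\epsilon>0$ and $(\mathbf x^0,\mathbf s^0)\in\mathcal F^+$ such that, for $\mu^0=(\mathbf x^0)^T\mathbf s^0/n$, the starting triple lies in the domain and $\delta(\mathbf v^0)\le\tau$. Set $k=0$.
>
> *While* $(\mathbf x^k)^T\mathbf s^k>\epsilon$: solve (2.5) at $(\mathbf x^k,\mathbf s^k,\mu^k)$, set
> $$\mathbf x^{k+1}=\mathbf x^k+\Delta\mathbf x,\qquad \mathbf s^{k+1}=\mathbf s^k+\Delta\mathbf s,\qquad \mu^{k+1}=(1-\theta)\mu^k,$$
> and increase $k$ by one.

Outside the domain, (2.5) is undefined and the run cannot continue. We write $(\mathbf x^+,\mathbf s^+,\mu^+)$ for the successor of $(\mathbf x,\mathbf s,\mu)$.

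## 3. Complexity analysis

We begin by completing the square in AET2 and AET3.

**Lemma 3.1.** *For $t>\xi$, the function $m(t)=t+\sigma(t)$ satisfies*
$$m(t)\ge1,\qquad m(t)^2\le1+(1+c_2)\,\sigma(t)^2.$$

*Proof.* We have $m^2=1+\sigma^2-(1-t^2-2t\sigma)$. Thus AET2 gives the upper bound, and AET3 gives $m^2\ge1$. As $m$ is continuous and $m(1)=1$, it follows that $m\ge1$. □

The next lemma describes a full step.

**Lemma 3.2.** *Let $(\mathbf x,\mathbf s)\in\mathcal F^+$ and let $(\mathbf x,\mathbf s,\mu)$ lie in the domain. Then (2.5) has a unique solution, and for some $\mathbf u\in\mathbb R^n$*
$$\frac{\mathbf x^+\mathbf s^+}{\mu}=m(\mathbf v)^2-\mathbf u^2,\qquad \|\mathbf u\|^2\le(1+4\kappa)\,\delta(\mathbf v)^2.\tag{3.1}$$
*If $\mathbf x^+\mathbf s^+>\mathbf 0$, then $(\mathbf x^+,\mathbf s^+)\in\mathcal F^+$.*

*Proof.* Write $\boldsymbol\sigma=\sigma(\mathbf v)$ and $\mathbf m=m(\mathbf v)$. The second equation of (2.5) says that $\mathbf v\Delta\mathbf x/\mathbf x$ and $\mathbf v\Delta\mathbf s/\mathbf s$ have sum $2\boldsymbol\sigma$. So they equal $\boldsymbol\sigma+\mathbf u$ and $\boldsymbol\sigma-\mathbf u$ for some $\mathbf u$, and
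$$\mathbf x^+=\frac{\mathbf x}{\mathbf v}(\mathbf m+\mathbf u),\qquad \mathbf s^+=\frac{\mathbf s}{\mathbf v}(\mathbf m-\mathbf u),\qquad \Delta\mathbf x\,\Delta\mathbf s=\mu(\boldsymbol\sigma^2-\mathbf u^2).$$
The first two formulas give the identity in (3.1). By the third and (2.1) with $\mathbf y=\Delta\mathbf x$, we have $\|\boldsymbol\sigma\|^2-\|\mathbf u\|^2\ge-4\kappa\|\boldsymbol\sigma\|^2$, which is the inequality.

For a zero right-hand side the same computation gives $\mathbf u=\mathbf 0$, so the square system (2.5) is nonsingular. Finally, $\mathbf s^+=M\mathbf x^++\mathbf q$, and $\mathbf m\pm\mathbf u$ have positive sum. If their product is positive, then both are positive. □

Dropping $\mathbf u^2$ from (3.1) gives the estimate behind the iteration bound.

**Lemma 3.3.** *We have $\mathbf v^0\le3\mathbf e$. In the setting of Lemma 3.2, if $\mathbf v\le3\mathbf e$, then $\mathbf x^+\mathbf s^+\le9\mu^+\mathbf e$.*

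*Proof.* By Lemma 3.1 and (2.4), $|\sigma(t)|\le\tau$ implies $m(t)<\sqrt2$, and hence $t<\sqrt2+\frac12<3$. This proves the first claim.

Now let $\xi<t\le3$. There are three cases.

- If $|\sigma(t)|\le\tau$, then $m(t)<\sqrt2$.
- If $\sigma(t)<-\tau$, then $m(t)<3-\tau$.
- If $\sigma(t)>\tau$, then $t<1$, and AET1 gives $m(t)\le t+\frac52(1-t^2)\le\frac{13}5$.

By (2.4), $m(t)\le3(1-\theta)$ in each case. Therefore $\mathbf x^+\mathbf s^+\le\mu\,m(\mathbf v)^2\le9(1-\theta)^2\mu\,\mathbf e\le9\mu^+\mathbf e$. □

These three lemmas suffice for the iteration bound. The last lemma keeps the iterates in the domain. With
$$\rho=\frac{\theta\sqrt n+(c_2+2+4\kappa)\tau^2}{1-\theta},$$
its additional conditions are
$$(1+4\kappa)\tau^2<1-\xi^2,\tag{3.2}$$
$$c_2\ge\tfrac{11}{10}\quad\text{or}\quad c_1\rho\le\tau.\tag{3.3}$$

**Lemma 3.4.** *Assume (3.2) and (3.3). In the setting of Lemma 3.2, if $\delta(\mathbf v)\le\tau$, then $(\mathbf x^+,\mathbf s^+,\mu^+)$ lies in the domain, and $\mathbf v^+=\sqrt{\mathbf x^+\mathbf s^+/\mu^+}$ satisfies $\delta(\mathbf v^+)\le\tau$.*

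*Proof.* Lemmas 3.1 and 3.2 give
$$-\mathbf u^2\ \le\ \frac{\mathbf x^+\mathbf s^+}{\mu}-\mathbf e\ \le\ (1+c_2)\,\sigma(\mathbf v)^2.\tag{3.4}$$
By the left inequality and (3.2), $\mathbf x^+\mathbf s^+>\xi^2\mu\,\mathbf e\ge\xi^2\mu^+\mathbf e$. The two inequalities together yield $\|\mathbf x^+\mathbf s^+/\mu-\mathbf e\|\le(c_2+2+4\kappa)\tau^2$, and hence $\|(\mathbf v^+)^2-\mathbf e\|\le\rho$. If $c_1\rho\le\tau$, then AET1 finishes the proof.

Let $c_2\ge\frac{11}{10}$. Then $2c_2+5+4\kappa\le\frac{40}{11}c_2(2+\kappa)$, so $(2c_2+5+4\kappa)\tau\le\frac{20}{11}<2-\frac4{25}$. Using also $2\theta\le\tau$, we get
$$\frac{(1-\theta)\rho}{\tau}=\frac4{25}+(c_2+2+4\kappa)\tau<2-(c_2+3)\tau\le(1-\theta)\big(2-(c_2+2)\tau\big).\tag{3.5}$$
On the other hand, AET2 and the bound $t\ge1-|\sigma|$ from Lemma 3.1 give
$$|1-t^2|\ \ge\ 2t|\sigma|-c_2\sigma^2\ \ge\ |\sigma|\big(2-(c_2+2)|\sigma|\big).$$
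So every $\mathbf z>\xi\mathbf e$ with $\delta(\mathbf z)=\tau$ satisfies $\|\mathbf z^2-\mathbf e\|\ge\tau\big(2-(c_2+2)\tau\big)>\rho$, by (3.5). Move $\mathbf z^2$ along the segment from $\mathbf e$ to $(\mathbf v^+)^2$. The continuous function $\delta(\mathbf z)$ starts at $0$ and never equals $\tau$, so $\delta(\mathbf v^+)<\tau$. □

Part (i) of the following theorem is [4, Theorem 3.1]. Part (ii) is a corrected form of [4, Lemma 3.5].

**Theorem 3.1.** *Let $M$ be a $P_*(\kappa)$-matrix and $n\ge1$. Let $\varphi$ satisfy AET1–3 with constants obeying (2.2), and let $\tau$ and $\theta$ be given by (2.3).*

*(i) Every iterate of Algorithm 2.1 that lies in the domain is strictly feasible. The algorithm performs no iteration if $\epsilon\ge n\mu^0$, and otherwise at most*
$$\left\lceil\frac{25}{2}\,c_2(2+\kappa)\sqrt n\,\log\frac{9n\mu^0}{\epsilon}\right\rceil=\mathcal O\left((2+\kappa)\sqrt n\,\log\frac{(n+1)\mu^0}{\epsilon}\right)$$
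*iterations. The implied constant depends only on $c_2$, and the logarithm inside $\mathcal O(\cdot)$ is, as usual, taken to be at least $1$.*

*(ii) If (3.2) and (3.3) also hold, then all iterates lie in the domain and satisfy $\delta(\mathbf v^k)\le\tau$. Hence the run ends at a pair $(\mathbf x,\mathbf s)\in\mathcal F^+$ with $\mathbf x^T\mathbf s\le\epsilon$.*

*Proof.* By induction, Lemmas 3.2 and 3.3 show that every iterate lying in the domain is strictly feasible and has $\mathbf v^k\le3\mathbf e$. If a step is taken from iterate $k$, then
$$\epsilon<(\mathbf x^k)^T\mathbf s^k\le9n\mu^0(1-\theta)^k\le9n\mu^0\exp(-k\theta).$$
Thus $k<\frac1\theta\log\frac{9n\mu^0}{\epsilon}$, which proves (i). Part (ii) follows by induction from Lemmas 3.2 and 3.4. □

**Remark 3.1.** In case (ii), summing the right inequality of (3.4) gives $(\mathbf x^{k+1})^T\mathbf s^{k+1}<(n+1)\mu^k$. So for $\epsilon<n\mu^0$ at most $1+\big\lceil\frac1\theta\log\frac{(n+1)\mu^0}{\epsilon}\big\rceil$ iterations are needed, and Lemma 3.3 can be omitted. If $c_2\ge11/10$, this route does not use AET1 or the conditions on $c_1$ and $c_3$.

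**Remark 3.2.** The proof of [4, Lemma 3.5] does not check that $\mathbf v^+>\xi\mathbf e$, and it rests on the inequality $c_1\rho<\tau$. To derive that inequality, [4, (3.20)] uses $\frac{c_2-6}{2+\kappa}\le\frac{c_2-6}{2}$, which is true only if $\kappa=0$ or $c_2\ge6$. Condition (3.3) contains both cases. Indeed, for $\kappa=0$ we have $\theta\le1/(25c_2)$, so $\rho\le\frac{41c_2+50}{100c_2-4}\,\tau$, and (2.2) gives $c_1\rho<\tau$.

3.1. **Special cases.** The additional conditions can be ensured independently of $\kappa$ and $n$.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, the conclusion of part (ii) holds if $c_2\ge11/10$ and $7c_2^2(1-\xi^2)>1$.*

*Proof.* Since $(2+\kappa)^2-\frac74(1+4\kappa)=(\kappa-\frac32)^2\ge0$, we have $(1+4\kappa)\tau^2\le1/(7c_2^2)$. This gives (3.2). □

AET2 and (2.2) remain true when $c_2$ is increased. So the corollary applies to every function admitted by [4, Theorem 3.1], after $\theta$ and $\tau$ are reduced by a constant factor if necessary. No reduction is needed for the entries of [4, Table 2], which have $c_2\in\{6,8\}$ and $\xi\le0.7$. These include $\varphi(t)=t^2-t+\sqrt t$ with $\theta=\frac1{(200+100\kappa)\sqrt n}$ and $\tau=\frac1{32+16\kappa}$.

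## 4. Numerical examples

This section is not used in the proof. It shows that part (ii) of Theorem 3.1 needs hypotheses beyond (2.2).

Take $\varphi(t)=t$ and $\xi=4/5$, so that $\sigma(t)=(1-t^2)/(2t)$. Then AET1–3 and (2.2) hold with $c_1=5/8$, $c_2=8/15$ and $c_3=1$. For $0<a<9/25$ and $b\ge2$, let
$$M=\begin{pmatrix}1&0&0\\0&1&0\\b&-b&1\end{pmatrix},\qquad \mathbf x^0=\mathbf e,\qquad \mathbf s^0=(1+a,\,1-a,\,1)^T,\qquad \mathbf q=\mathbf s^0-M\mathbf e .$$
We have $y_i(M\mathbf y)_i=y_i^2$ for $i=1,2$, and
$$y_3(M\mathbf y)_3\ge-\tfrac{b^2}4(y_1-y_2)^2\ge-\tfrac{b^2}2(y_1^2+y_2^2).$$
Hence $M$ is a $P_*(\kappa)$-matrix with $1+4\kappa=b^2/2$. Moreover, $\mu^0=1$ and $\delta(\mathbf v^0)^2=\frac{a^2}{2(1-a^2)}$. Solving (2.5) gives
$$\Delta\mathbf x=\left(\frac{-a}{2+a},\ \frac a{2-a},\ \frac{2ab}{4-a^2}\right)^T,\qquad (v_3^+)^2=\frac{1-(\Delta x_3)^2}{1-\theta}.$$

**Example 4.1.** Let $a=1/3$ and $b=4$. Then $\kappa=7/4$, $\delta(\mathbf v^0)=\tau=1/4$ and $\Delta x_3=24/35$. It follows that $(v_3^+)^2<0.55<\xi^2$. The first step leaves the domain, although all hypotheses of [4, Theorem 3.1] hold.

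**Example 4.2.** Let $a=1/11$ and $b=10$. Then $\kappa=49/4$ and $\delta(\mathbf v^0)=1/\sqrt{240}<\tau=5/76$, and (3.2) holds. Here $\Delta x_3=220/483$, so $(v_3^+)^2<0.8$ and $\delta(\mathbf v^+)>0.11>\tau$. Thus (3.3) cannot be dropped from Lemma 3.4.

## 5. Conclusions

The identity $\mathbf x^+\mathbf s^+/\mu=m(\mathbf v)^2-\mathbf u^2$ reduces the iteration bound of [4] to a one-variable estimate, valid for all parameters admitted there. Under (3.2) and (3.3), the same identity shows that the algorithm is well defined, and Section 4 shows that some additional condition is unavoidable. We have not decided whether a run can leave the domain when (3.2) holds and (3.3) fails, which requires $1/2<c_2<11/10$ and $\kappa>0$. By Example 4.2, invariance of the neighbourhood $\delta\le\tau$ cannot settle that case.
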